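\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\oo}{\omega}
\newcommand{\OO}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{\textup{O}}
\newcommand{\polylog}{\textup{polylog}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\renewcommand{\phi}{\varphi}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title[A Fourier Algorithm under Large Timing Jitter]{A Sub-linear Time Fourier Algorithm for Random Frequencies under Large Timing Jitter}
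\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a sum of $k$ uniformly random integer frequencies from a band of width $N$. Every sample is taken with an independent, unobserved timing error of size $\tau$. Gaussian errors of this kind damp most of the spectrum by a factor exponential in $(N\tau)^2$. We show that the cost of exact frequency recovery is nevertheless polynomial. Fix an integer $h\ge1$, and let the coefficients be of order one and the additive Gaussian noise have variance $\bigo(k)$. If $N\ge k^{2h+3}$ and $N\tau\le c(k/\log^2k)^h$, our algorithm finds all frequencies with high probability in time $k^{2h}\polylog(N)$, without knowing the law of the timing errors. We also determine the non-adaptive sample complexity for Gaussian timing errors, random coefficients of modulus one and a fixed signal-to-noise ratio. If $1\le N\tau\le k^{\bigo(1)}$ and $N$ exceeds a sufficiently large power of $k$, it is $\Theta(k\cdot N\tau\cdot\log N)$. The estimator attaining this bound uses exhaustive search.
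\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

The Fast Fourier Transform reads $N$ samples of a signal of bandwidth $N$. When only $k\ll N$ frequencies are present, sparse Fourier algorithms find them at a cost polynomial in $k$ and $\log N$. A principal motivation for these algorithms is the acquisition of very wide bands with hardware that cannot work at the Nyquist rate. They reduce the number of samples, but they still need each sample to be placed to within about one Nyquist interval $1/N$. Uncertainty in the sampling instant, known as \emph{jitter}, is one of the main limitations of fast analog-to-digital converters \cite{Wal}. This paper asks whether sparsity can compensate for an inaccurate clock as well as for a slow one.

Randomized sparse Fourier algorithms that tolerate additive noise were given in \cite{GGIMS,HIKP,Kap,PR}, and deterministic algorithms in \cite{Iwe,LWC}. Later work treats frequencies off the grid \cite{PS,CCSW} and outliers among the samples \cite{CD}. Our starting point is the multiscale algorithm of Christlieb, Lawlor and Wang \cite{CLW}. In the spirit of $\beta$-encoders \cite{DDGV}, it obtains exact frequencies from coarse phase measurements at geometrically spaced time shifts. The measured values may be imprecise in all of these works, but the sampling times are exact.

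Suppose instead that the times carry Gaussian errors of standard deviation $\tau$, and let $R=N\tau$ be the jitter measured in Nyquist intervals. The mean of a sample is then a blurred copy of the signal, in which every frequency $|\oo|\ge N/4$ is damped by a factor of at least $\exp(R^2)$. If jitter is treated as additive noise, the known guarantees therefore require a number of samples exponential in $R^2$. With a budget polynomial in $k$ and $\log N$ they reach only $R=\bigo(\sqrt{\log(k\log N)})$.

Jitter has been studied for signals that are not sparse since at least \cite{Bal}. Weller and Goyal \cite{WG1,WG2} developed nonlinear estimators, which in their simulations tolerate up to about twice as much jitter as linear ones. In statistics the model is called regression with Berkson errors. There, Gaussian errors lead to logarithmic nonparametric rates \cite{Mei}, and conditional second moments have been used in parametric problems \cite{Wan}. Compressed sensing with perturbed sampling times, as in \cite{LY}, concerns perturbations that the decoder knows. We are not aware of an earlier polynomial bound for sparse Fourier recovery with unobserved jitter when $R$ is a positive power of $k$.

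In this paper we give such bounds for the uniformly random frequencies considered in \cite{LWC,CLW}. Our first result, Theorem~\ref{thm:fast}, is an algorithm that tolerates any fixed power of $k$. Fix $h$, and let the coefficients be of order one and the noise variance be $\bigo(k)$. If $N\ge k^{2h+3}$ and $R\le c(k/\log^2k)^h$, the algorithm recovers every frequency exactly, with high probability, in time $k^{2h}\polylog(N)$. For a suitable sparsity this gives sub-linear time with $\tau=N^{-1/2-\eta}$, for any fixed $\eta>0$. In other words, the clock needs only slightly more than half as many correct digits as the frequencies have.

Our second result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, determines the statistical cost of jitter up to a constant factor. Assume Gaussian jitter with $1\le R\le k^\rho$ for a fixed $\rho$, random coefficients of modulus one, a fixed signal-to-noise ratio, and $N\ge k^{C(\rho)}$. Then
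\[
   \Theta(kR\log N)
\]
non-adaptive samples are necessary and sufficient to find the frequencies. Thus jitter multiplies the familiar bound $k\log N$ by $R$. The estimator here is not efficient, and our fast algorithm uses at least $R^2$ samples. Some hypothesis on the frequencies is unavoidable, since arithmetic progressions require a number of samples exponential in $(R/k)^2$ (Proposition~\ref{prop:worst}).

Both upper bounds use the fact that powers of the signal contain slow \emph{beats} between its frequencies, which jitter does not damp. Creating spectral lines with a nonlinearity is a classical device \cite{Gar}. Higher moments are also the standard tool in multi-reference alignment \cite{PWBRS}, where a whole signal, rather than one number, is observed for each random shift. Our task is related to the turnpike problem \cite{SSL}. Its particular difficulty is that only about a fraction $1/R$ of the beats is visible, and that these are not labeled by the frequencies that produced them.

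Section~\ref{sec:prelim} describes the model. Section~\ref{sec:minor} adapts the method of \cite{CLW} so that it lists the visible beats. The fast algorithm is given and analyzed in Section~\ref{sec:beat}. The matching bounds on the number of samples are proved in Section~\ref{sec:opt}, and Section~\ref{sec:conc} states what remains open.

%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Write $e(x)=\exp(2\pi\textup{i}x)$ and $[k]=\{1,\dots,k\}$, and let $N$ be even. Our signals are
\[
   S(t)=\sum_{j=1}^k a_j\,e(\oo_jt),\qquad \oo_j\in[-N/2,N/2)\cap\Z .
\]
We put $\oo=(\oo_1,\dots,\oo_k)$ and $\OO=\{\oo_1,\dots,\oo_k\}$. Norms, inner products and Fourier coefficients of functions refer to $[0,1)$. For $s\ge0$ let
\[
   M_s=\Bigl\{n\in\Z_{\ge0}^k:\ \sum_jn_j=s\Bigr\},\qquad X_s=\{n\cdot\oo:\ n\in M_s\}.
\]
Thus $X_1=\OO$, and $X_s$ contains the spectrum of $S^s$.

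Throughout, $k$ is large in terms of the parameters declared to be fixed. Constants $c,C$ and implied constants may depend on those parameters unless we say otherwise. ``With high probability'' means with probability tending to one as $k\to\infty$. Runtime counts arithmetic operations, with rounding, $e(\cdot)$ and the complex argument available at unit cost.

We will use the median-of-means estimator. If $\E|Z|^2\le v$, it estimates $\E Z$ to within $\eta$, with probability at least $1-\beta$, from $\bigo((1+v/\eta^2)\log(2/\beta))$ independent copies of $Z$.

\subsection{Noise model}
A request for a sample at time $t$ returns
\begin{equation}\label{eq:model}
   Y(t)=S(t+\xi)+\nu .
\end{equation}
The jitter $\xi$ is real with $\E\xi^2\le\tau^2$, and $\nu$ is a circular complex Gaussian with $\E|\nu|^2=\sigma^2$. They are independent, unobserved, and drawn afresh for each request. Let
\[
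   R=N\tau,\qquad \phi(x)=\E\,e(x\xi).
\]
By \emph{Gaussian jitter} we mean that $\xi$ is normal with mean zero and variance $\tau^2$, so that $\phi(x)=\exp(-2\pi^2\tau^2x^2)$. An algorithm is \emph{non-adaptive} if it chooses all times $t$, possibly at random, before seeing any sample.

Since $\E\,\nu^l\bar\nu^{l'}$ equals $l!\,\sigma^{2l}$ for $l=l'$ and vanishes otherwise, the binomial theorem gives, for a fixed signal,
\begin{align}
   \E\,Y(t)^s&=\E\,S(t+\xi)^s,\label{eq:power}\\
   \E\,|Y(t)|^{2h}&=\sum_{l=0}^h\binom hl^2l!\,\sigma^{2l}\;\E\,|S(t+\xi)|^{2(h-l)}.\label{eq:modulus}
\end{align}
On the right-hand sides, averaging over $\xi$ multiplies the Fourier coefficient at $x$ by $\phi(x)$.

\subsection{Random signal model}
The frequencies $\oo_1,\dots,\oo_k$ are independent and uniform on $[-N/2,N/2)\cap\Z$. In all of our theorems $k^2/N\to0$, so they are distinct with high probability. Assumptions on the coefficients are stated where they are needed.

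Let $Q$ be a set of integers. Conditioning on all frequencies but one gives
\begin{equation}\label{eq:up}
   \PP(n\cdot\oo\in Q)\le|Q|/N\qquad(0\ne n\in\Z^k).
\end{equation}
If $Q\subset[-N/2,N/2]$ is an interval of integers with $2\le|Q|\le N/8$, then also
\begin{equation}\label{eq:low}
   \PP(\oo_1+\dots+\oo_s\in Q)\ge c(s)\,|Q|/N .
\end{equation}
Indeed, suppose that $Q\subset[-N/8,N/2]$. With probability bounded below, $\oo_1,\dots,\oo_{s-1}$ all lie in $[0,N/(4s)]$, and then at least $|Q|-1$ values of $\oo_s$ put the sum in $Q$. Otherwise $Q\subset[-N/2,0]$, and we use $[-N/(4s),0]$ instead.

Our results cannot hold for every set of frequencies.

\begin{prop}\label{prop:worst}
Assume Gaussian jitter with $R\ge k$, and let $N\ge16k$. An algorithm that finds $\OO$ with probability at least $2/3$ for every signal with $a_1=\dots=a_k=1$ needs $c\exp(cR^2/k^2)$ samples. This holds even if it is adaptive and $\sigma=0$.
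\end{prop}

\begin{proof}
Consider the two signals $\sum_{j=1}^ke(jqt)$ with $q=\lfloor N/(4k)\rfloor$ and $q=\lfloor N/(4k)\rfloor+1$. For both, $S(t+\xi)$ is the same function of $q(t+\xi)\bmod 1$. Since $q\tau\ge R/(8k)$, the total variation distance of this variable from uniform is at most $\sum_{n\ge1}\phi(nq)\le C\exp(-cR^2/k^2)$, for every $t$. Coupling the samples one at a time shows that the two laws of the output after $m$ samples are at distance at most $2Cm\exp(-cR^2/k^2)$. This distance must be at least $1/3$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\section{Listing Beats: A Modification of the Multiscale Algorithm}\label{sec:minor}

We need to find the large Fourier coefficients of \eqref{eq:power} and \eqref{eq:modulus}. The following lemma does this by standard means. It combines aliasing modulo a random prime with the multiscale frequency estimation of \cite[Theorem~4.2]{CLW}.

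\begin{lem}\label{lem:list}
Suppose that each request at time $t$ returns an independent random variable $Z(t)$ whose law is $1$-periodic in $t$. Assume that $F(t)=\E Z(t)$ is a trigonometric polynomial with spectrum in $[-M,M]$, and that $\int_0^1\E|Z(t)|^2dt\le V$ with $1\le V\le M^{\bigo(1)}$. From $\bigo(V\log^4M)$ non-adaptive requests, and in time $V\,\polylog(M)$, one can compute a list $L$ such that with probability at least $1-1/M$
\[
   \{x:|\wh F(x)|\ge\tfrac12\}\subset L\subset\{x:\wh F(x)\ne0\}.
\]
\end{lem}

\begin{proof}
Let $P=CV\log^2M$, and let $\eps_i=2^i/(4M)$ for $0\le i\le\lceil\log_2(4M)\rceil$. A \emph{trial} picks a uniformly random prime $p\in[P,2P]$ and a uniform $u\in[0,1)$. For $\eps=0$ and for each $\eps=\eps_i$ it computes by an FFT
\[
   B_\eps[y]=\frac1p\sum_{j=0}^{p-1}Z(u+\eps+j/p)\,e(-jy/p),\qquad y\in\Z/p\Z .
\]
Fix an integer $|x|\le M$. A non-zero integer of size at most $2M$ is divisible by $p$ with probability $\bigo(P^{-1}\log M)$. Orthogonality in $u$ and independence of the requests therefore give
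\begin{align*}
   \E\bigl|B_\eps[x]-\wh F(x)e(x(u+\eps))\bigr|^2
   &\le\sum_{x'\ne x}|\wh F(x')|^2\,\PP(p\mid x-x')+\frac VP\\
   &=\bigo\Bigl(\frac{V\log M}{P}\Bigr).
\end{align*}
For $C$ large, with probability at least $3/4$ this error is at most $1/32$ for all the shifts at once.

Suppose that this happens and that $|\wh F(x)|\ge1/2$. Then $b_i=(2\pi)^{-1}\arg(B_{\eps_i}[x]/B_0[x])$ is at distance less than $1/6$ from $\eps_ix$ modulo one. Start from $\wt x=0$. At step $i$, add to $\wt x$ the representative of $b_i-\eps_i\wt x$ in $[-\frac12,\frac12)$, divided by $\eps_i$. By induction $|\eps_i(x-\wt x)|$ is less than $1/3$ before step $i$ and less than $1/6$ after it. The last shift is at least one, so rounding gives $x$.

We run this procedure on every residue modulo $p$ in each of $\bigo(\log M)$ trials. With probability at least $1-1/(2M)$, the resulting candidates include every $x$ with $|\wh F(x)|\ge1/2$. With the same probability, the median of $|B_0[x]|$ over $\bigo(\log M)$ further trials is within $1/32$ of $|\wh F(x)|$ for all $|x|\le M$. We keep the candidates in $[-M,M]$ whose median exceeds $1/4$.
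\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\section{A Beat-Frequency Algorithm}\label{sec:beat}

In this section we fix an integer $h\ge1$ and a number $a_{\max}\ge1$. We assume that $N\ge k^{2h+3}$ and $1\le|a_j|\le a_{\max}$. The coefficients may depend on $\oo$. Put
\[
   \ell=\lceil\log^2k\rceil,\qquad W=\lceil N(\ell/k)^h\rceil,\qquad \Delta=M_h-M_h .
\]
Partition the integers in $[-N/2,N/2]$ into intervals, called \emph{windows}, each with between $W$ and $2W$ elements. There are at most $k^h$ windows.

\subsection{Frequency estimation from beats}
The set $X_h$ has about $k^h/h!$ points, and $W$ is chosen so that each window contains many of them. When $W\tau$ is small, frequencies of size $\bigo(W)$ survive the jitter. Then $\E Y^h$ shows the points of $X_h$ near zero, and $\E|Y|^{2h}$ shows the short differences between points of $X_h$.

Suppose that $X_h$ is known in one window. We test an integer $z$ in the next window by asking each known point $x$ whether $z-x$ is a visible difference. Repeating this step reconstructs $X_h$ across the whole band. Finally, the points of $X_h$ near $-\oo_j$ serve as local oscillators: they move $\oo_j$ to the neighborhood of zero, where it can be seen in $\E Y^{h+1}$.

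The test can be disturbed by accidental integer relations among the frequencies, and such relations do occur when $N$ is as small as $k^{2h+3}$. We show that they affect only a bounded number of votes.

\subsection{Analysis of the voting procedure}

\begin{lem}\label{lem:basic}
With high probability the following statements hold.
\begin{enumerate}
\item[(a)] The map $n\mapsto n\cdot\oo$ is injective on $M_s$ for each $s\le h+1$.
\item[(b)] We have $\int_0^1|S|^{4h}=\bigo(k^{2h})$, and at most $k^h\ell^{h+1}$ vectors $n\in\Delta\cup M_{h+1}$ satisfy $|n\cdot\oo|\le4W$.
\item[(c)] Every window contains at least $c\ell$ points of $X_h$.
\item[(d)] For $s\le h-1$, every interval of $2W$ integers contains $n\cdot\oo$ for only $\bigo(1)$ vectors $n\in M_s$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:up}, (a) fails with probability $\bigo(k^{2h+2}/N)$.

The integral in (b) is at most $a_{\max}^{4h}$ times the number of pairs of $2h$-tuples of indices with equal frequency sums. At most $(2h)!\,k^{2h}$ pairs are rearrangements of each other. The expected number of the others is at most $k^{4h}/N\le k^{2h-3}$. The second count in (b) has expectation $\bigo(k^{2h}W/N)=\bigo(k^h\ell^h)$. Markov's inequality proves (b).

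For (c), take $\ell$ disjoint groups of $g=\lfloor k/\ell\rfloor$ indices. Note that $g^hW/N$ lies between two positive constants. Fix a window $Q$ and a group, and let $Z$ count the $h$-subsets of the group with frequency sum in $Q$. By \eqref{eq:low}, $\E Z\ge c$. Of two different $h$-subsets, the second has an index outside the first, so $\E Z^2\le(1+2g^hW/N)\,\E Z$. Hence $\PP(Z>0)\ge(\E Z)^2/\E Z^2\ge c'$. The groups are independent, so at least $c'\ell/2$ of them have $Z>0$, except with probability $\exp(-c''\ell)$. A union bound over the windows, together with (a), proves (c).

For (d), choose $\bigo(k^h)$ intervals of $4W$ integers such that every interval of $2W$ integers meeting $[-hN,hN]$ lies in one of them. Let $1\le s\le h-1$. The probability that a given one contains $n\cdot\oo$ for $h+1$ vectors $n\in M_s$ with disjoint supports is at most $(4k^sW/N)^{h+1}=\bigo((\ell^h/k)^{h+1})$. With high probability this happens for none of the chosen intervals.

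We now use induction on $s$, the case $s=0$ being trivial. Among the vectors counted in (d), take a maximal family with disjoint supports. It involves at most $hs$ indices, and every counted vector has $n_j>0$ for one of these indices $j$. Lowering $n_j$ by one gives a vector of $M_{s-1}$ whose sum lies in the interval translated by $-\oo_j$. The induction hypothesis completes the proof.
\end{proof}

For $I\in M_h$ let
\[
   \mathcal V(I)=\bigl((I+\Delta)\setminus M_h\bigr)\ \cup\ \bigl((M_{h+1}-I)\setminus M_1\bigr).
\]
We say that $I$ is \emph{accidental for} an integer $z$ if $v\cdot\oo=z$ for some $v\in\mathcal V(I)$.

\begin{lem}\label{lem:acc}
With high probability, for every integer $|z|\le N/2$ and every window $Q$, only $\bigo(1)$ vectors $I\in M_h$ with $I\cdot\oo\in Q$ are accidental for $z$.
\end{lem}

\begin{proof}
The set $\mathcal V(I)$ has at most $2k^{2h}$ elements, each of $\ell_1$ norm at most $3h$. We claim that none of them vanishes identically on $\supp I$. If $v=I+J-J'$ does, with $J,J'\in M_h$, then $J'\ge I$ coordinatewise. So $J'=I$ and $v\in M_h$. If $v=J-I$ does, with $J\in M_{h+1}$, then $v\ge0$ and so $v\in M_1$. Both cases were excluded.

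Fix $z$ and $Q$. A \emph{chain} is a sequence of pairs $(I_i,v_i)$ with $v_i\in\mathcal V(I_i)$, $I_i\cdot\oo\in Q$ and $v_i\cdot\oo=z$, in which each $\supp I_i$ is disjoint from the supports of all vectors in earlier pairs. Let $L=4h+6$. Fix a sequence of fewer than $L$ pairs, let $U$ be the union of their supports, and condition on $(\oo_j)_{j\in U}$. This determines whether the sequence is a chain. The possible next pairs $(I,v)$ are of two kinds.

There are $\bigo(k^h)$ pairs with $\supp v\subset U\cup\supp I$. By the claim, $v$ involves a frequency with index outside $U$. So each such pair extends the chain with probability at most $1/N$.

There are at most $2k^{3h}$ other pairs. For each of them $v$ involves an index outside $U\cup\supp I$. Revealing that frequency last shows that the pair extends the chain with probability at most $(2W/N)(1/N)$.

The expected number of extensions is thus $\bigo(k^{2h}\ell^h/N)$, which is at most $k^{2h+1}/N\le N^{-2/(2h+3)}$. Hence the expected number of chains of length $L$ is at most $N^{-4}$. With high probability there is no such chain for any $z$ and $Q$.

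Now take a maximal chain. It involves at most $4hL$ indices, and every vector $I$ counted in the lemma has $I_j>0$ for one of these indices $j$. For each $j$ there are $\bigo(1)$ such vectors, by Lemma~\ref{lem:basic}(d) applied to $Q-\oo_j$.
\end{proof}

\subsection{Algorithm}
The algorithm is given $k$, $N$, $h$, $a_{\max}$ and $\sigma$. It computes a set $\mathcal X(Q)$ for each window $Q$.

\begin{enumerate}
\item[1.] Apply Lemma~\ref{lem:list} to $Y^h$, $Y^{h+1}$ and $|Y|^{2h}$, with $M=hN$ and $V=C(k+\sigma^2)^{2h}$. Intersect the three lists with $[-4W,4W]$, and call the results $L_h$, $L_{h+1}$ and $L_*$.
\item[2.] For the window $Q_0$ containing zero, set $\mathcal X(Q_0)=L_h\cap Q_0$.
\item[3.] Move outwards from $Q_0$ in both directions. If $Q'$ follows $Q$, let $\mathcal X(Q')$ consist of the $z\in Q'$ such that $z-x\in L_*$ for more than half of the $x\in\mathcal X(Q)$.
\item[4.] Return the integers $|z|\le N/2$ such that $z+x\in L_{h+1}$ for more than half of the $x\in\mathcal X(Q)$, where $Q$ is the window containing $-z$.
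\end{enumerate}

\begin{theo}\label{thm:fast}
Fix $h\ge1$ and $a_{\max}\ge1$. Let the frequencies be uniformly random, and assume that $N\ge k^{2h+3}$, $1\le|a_j|\le a_{\max}$ and $\sigma^2\le N$. Let the jitter have any law with $\E\xi^2\le\tau^2$, where
\[
   N\tau\le c_h\,(k/\log^2k)^h
\]
and $c_h>0$ depends only on $h$. Then the algorithm returns $\OO$ with high probability. It uses $\bigo((k+\sigma^2)^{2h}\log^4N)$ non-adaptive samples and time $(k+\sigma^2)^{2h}\polylog(N)$.
\end{theo}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:basic} and~\ref{lem:acc}. For $c_h$ small,
\begin{equation}\label{eq:phi}
   |\phi(x)-1|\le2\pi|x|\tau\le\tfrac12\qquad(|x|\le4W).
\end{equation}
By Lemma~\ref{lem:basic}(b), $\int_0^1\E|Y|^{4h}=\bigo((k+\sigma^2)^{2h})$. So the hypotheses of Lemma~\ref{lem:list} hold in step~1, and we may assume that its three applications succeed.

Let $s\in\{h,h+1\}$. By Lemma~\ref{lem:basic}(a), the coefficient of $S^s$ at $n\cdot\oo$, for $n\in M_s$, is a positive integer times $\prod_ja_j^{n_j}$. From \eqref{eq:power} and \eqref{eq:phi} we get $L_s=X_s\cap[-4W,4W]$.

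Next expand \eqref{eq:modulus} into monomials in the $a_je(\oo_jt)$ and their conjugates. Each monomial has a net exponent $n\in\Delta$, frequency $n\cdot\oo$, and phase $\prod_j(a_j/|a_j|)^{n_j}$ apart from the factor $\phi(n\cdot\oo)$. Monomials with the same $n$ therefore do not cancel, and their sum has modulus at least $|\phi(n\cdot\oo)|$. It follows that every element of $L_*$ has the form $n\cdot\oo$ with $n\in\Delta$. It also follows that $L_*$ contains every integer in $[-4W,4W]$ with exactly one such representation.

We show by induction that $\mathcal X(Q)=X_h\cap Q$. This holds for $Q_0$. In step~3 let $z\in Q'$ and $x=I\cdot\oo\in\mathcal X(Q)$, so that $|z-x|\le4W$.
\begin{itemize}
\item Suppose that $z\notin X_h$ but $z-x\in L_*$. Then $z=(I+n)\cdot\oo$ for some $n\in\Delta$, and $I+n\notin M_h$. So $I$ is accidental for $z$.
\item Suppose that $z=J\cdot\oo$ with $J\in M_h$, but $z-x\notin L_*$. Then $z-x=n\cdot\oo$ for some $n\in\Delta$ other than $J-I$. By Lemma~\ref{lem:basic}(a), $I+n\notin M_h$. Again $I$ is accidental for $z$.
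\end{itemize}
So only $\bigo(1)$ of the at least $c\ell$ votes on $z$ are wrong, and the majority is correct.

In step~4, a frequency $z\in\OO$ receives every vote, because $z+x\in X_{h+1}$ and $|z+x|\le2W$. If $z\notin\OO$ and $z+I\cdot\oo\in X_{h+1}$, then $I$ is accidental for $z$. Such a $z$ receives $\bigo(1)$ votes and is rejected.

To carry out steps~3 and~4, we form the sum or difference of each known point $x$ with each element of the relevant list, and sort. By Lemma~\ref{lem:basic}(b) this produces $\bigo(k^{2h}\ell^{h+1})$ numbers. We stop the algorithm if this bound is exceeded.
\end{proof}

\noindent{\bf Remark.}
Let $\eta>0$ and choose $h$ with $3/(4h+6)<\eta$. For $k=\lfloor N^{1/(2h+3)}\rfloor$ and $\sigma^2=\bigo(k)$, the theorem allows $\tau=N^{-1/2-\eta}$. The runtime is then $N^{2h/(2h+3)}\polylog(N)$, which is sub-linear.

\medskip
The coefficients can also be found at polynomial cost.

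\begin{coro}\label{cor:coef}
In Theorem~\ref{thm:fast}, assume in addition that $|a_j|=1$, that $\sigma^2=\bigo(k)$, and that $\xi$ is symmetric. For $0<\eta<1$, a further $\bigo(\eta^{-2}k^{4h}\log k)$ non-adaptive samples determine every $a_j$ to within $\eta$, with high probability and in time polynomial in $k/\eta$.
\end{coro}

\begin{proof}
Now $\phi$ is real, and positive on $[-4W,4W]$. Knowing $\oo$, we move outwards from $Q_0$ and choose $I_Q\in M_h$ with $I_Q\cdot\oo\in Q$. We require $(I_Q-I_{Q'})\cdot\oo$ to have a unique representation over $\Delta$ whenever $Q'$ follows $Q$. As in the preceding proof, this excludes only $\bigo(1)$ choices of $I_{Q'}$.

Write $a^n=\prod_ja_j^{n_j}$. The numbers $a^{I_{Q_0}}$, $a^{I_Q-I_{Q'}}$ and $a_ja^{I_Q}$, where $-\oo_j\in Q$ in the last case, are the phases of Fourier coefficients of $\E Y^h$, $\E|Y|^{2h}$ and $\E Y^{h+1}$ respectively. These coefficients have known locations and modulus at least $1/2$. Each $a_j$ is a product of $\bigo(k^h)$ of these phases and their conjugates. It therefore suffices to estimate each coefficient to within $c\eta k^{-h}$, which we do by median of means at uniformly random times.
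\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal Sample Complexity}\label{sec:opt}

In this section the jitter is Gaussian with known $\tau$, all coefficients have modulus one, and $1\le R\le k^\rho$ for a fixed $\rho\ge1$. We always assume that $N\ge k^{\rho+2}$.

The estimator first fits a $k$-term signal to a high power of the data, without trying to detect individual beats. The main work is to show that a good fit shares almost all of its frequencies with $S$, up to a common translation. The fitted signal is then used as a local oscillator to find $\OO$ exactly.

Let $s_0$ be the least even integer with $s_0\ge3\rho$. We will choose, in this order and depending only on $\rho$, a small $\gamma>0$, a large even $r\ge s_0+4$, and a small $\eps>0$. For a tuple $\bj\in[k]^s$ write $\oo_\bj=\sum_l\oo_{j_l}$ and $a_\bj=\prod_la_{j_l}$. We use the same additive notation for other integer vectors, and the same multiplicative notation for other vectors of phases. Put
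\[
   w(x)=\phi(x)^2,\qquad E_s=\frac{k^s}{R},\qquad F_S^{(s)}(t)=\sum_{\bj\in[k]^s}a_\bj\,\phi(\oo_\bj)\,e(\oo_\bj t).
\]
By \eqref{eq:power}, $F_S^{(s)}=\E Y^s$. Also $w(x)=\int_\R\kappa(u)e(xu)\,du$, where $\kappa\le1/\tau$ is the centered normal density of variance $2\tau^2$. The mass of $\kappa$ outside $[-k\tau,k\tau]$ is at most $2\exp(-k^2/4)$.

\subsection{Counting visible beats}
Let $G(u)=k^{-1}\sum_je(\oo_ju)$ and $D(u)=\E\,e(\oo_1u)$, so that $|D(u)|=|\sin(\pi Nu)/(N\sin\pi u)|$. We call a vector of frequencies \emph{regular} if
\begin{enumerate}
\item[(R1)] $n\cdot\oo\ne0$ for all $n\in\Z^k$ with $0<\|n\|_1\le4r$, and
\item[(R2)] $|G(u)-D(u)|\le k^{-1/3}$ for all $|u|\le3k\tau$.
\end{enumerate}
If $N\ge k^{4r+1}$, a random $\oo$ is regular with high probability. For (R1) this follows from \eqref{eq:up}. For (R2), note that $G$ and $D$ are $\pi N$-Lipschitz, and apply Hoeffding's inequality at the $\bigo(k^2R)$ multiples of $1/(kN)$ in the given range.

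\begin{lem}\label{lem:count}
Let $\oo$ be regular, and put $\Sigma_s(x)=\sum_{\bj\in[k]^s}w(x+\oo_\bj)$. For large $k$:
\begin{enumerate}
\item[(a)] $\int\kappa|G|^{s_0}\le C_0/R$, and $\Sigma_s(x)\le C_0E_s$ for all $s\ge s_0$ and all $x$. Here $C_0$ depends only on $\rho$.
\item[(b)] $\Sigma_s(x)\ge c_sE_s$ for $s_0<s\le r$ and all integers $|x|\le N/2$. Here $c_s>0$ depends only on $s$.
\item[(c)] $\Sigma_r(0)\ge c_0E_r/r$, with an absolute constant $c_0>0$.
\end{enumerate}
\end{lem}

\begin{proof}
On $[-k\tau,k\tau]\subset[-\frac12,\frac12]$ we have $|G|^{s_0}\le2^{s_0}(|D|^2+k^{-\rho})$, and $|D|^2$ has integral $1/N$ over a period. This gives the first bound in (a). The second follows from $|G|\le1$ and the identity
\[
   \Sigma_s(x)=k^s\int\kappa(u)e(xu)G(u)^s\,du .
\]
For $s>s_0$ and $|u|\le k\tau$ we have $|G^s-D^s|\le sk^{-1/3}(|G|^{s_0}+|D|^{s_0})$. Hence
\[
   k^{-s}\Sigma_s(x)=\E\,w(x+\chi_1+\dots+\chi_s)+\bigo(k^{-1/3}/R),
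\]
where the $\chi_l$ are independent uniform frequencies. Part (b) follows from \eqref{eq:low}, applied to an interval of $\lfloor N/(8R)\rfloor$ integers containing $-x$.

For (c), the sums $U=\sum_{l\le r/2}\chi_l$ and $U'=\sum_{l>r/2}(-1-\chi_l)$ are independent and identically distributed. Their range is covered by at most $rR$ disjoint intervals of length $1/\tau$. By the Cauchy--Schwarz inequality they fall in the same one with probability at least $1/(rR)$. In that case $|\chi_1+\dots+\chi_r|\le1/\tau+r/2\le2/\tau$, and $w(2/\tau)$ is an absolute constant.
\end{proof}

By (a), fixing $b$ entries of $\bj$ leaves terms of $\Sigma_s(x)$ with sum at most $C_0E_s/k^b$, provided that $s-b\ge s_0$. In particular, for $s\ge s_0+2$, tuples with a repeated entry contribute $\bigo(E_s/k)$. We use these bounds repeatedly.

\subsection{Signals with nearly the same beats}
An \emph{incidence vector} is a vector $(\mathbf 1_A,\mathbf 1_{A'})\in\R^{2k}$, where $A$ and $A'$ are $r$-subsets of $[k]$.

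\begin{lem}\label{lem:rank}
If $N\ge k^{5r/\eps}$, then with high probability $\oo$ has the following property.
\begin{enumerate}
\item[(R3)] For every $\oo'\in\R^k$, the incidence vectors orthogonal to $(\oo,-\oo')$ span a space of dimension at most $(1+\eps)k$.
\end{enumerate}
\end{lem}

\begin{proof}
At most $k^{4rk}$ non-zero subspaces $V$ are spanned by incidence vectors. For each of them let $V_0=\{v\in\R^k:(v,0)\in V\}$, so that $\dim V\le k+\dim V_0$. If $V$ is orthogonal to $(\oo,-\oo')$ for some $\oo'$, then $\oo\perp V_0$. This event has probability at most $N^{-\dim V_0}$, because it determines $\dim V_0$ coordinates of $\oo$ from the others. So (R3) fails with probability at most $k^{4rk}N^{-\eps k}\le k^{-rk}$.
\end{proof}

In the next two lemmas, $\oo$ is regular and satisfies (R3). We consider a second signal $S'(t)=\sum_jb_je(\oo'_jt)$, with $\oo'$ regular and $|b_j|=1$, such that
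\begin{equation}\label{eq:fit}
   \|F_S^{(r)}-F_{S'}^{(r)}\|_2^2\le\eps E_r .
\end{equation}
Let $\mu$ be the probability measure on $[k]^r$ proportional to $w(\oo_\bj)$.

\begin{lem}\label{lem:match}
The terms of $S'$ can be renumbered so that
\[
   \mu\{\bj:\oo_\bj\ne\oo'_\bj\}=\bigo(\eps),\qquad \re\,\E_\mu\,a_\bj\bar b_\bj\ge1-\bigo(\eps).
\]
The implied constants depend only on $r$ and $\rho$.
\end{lem}

\begin{proof}
We may assume that $\eps$ is small. Write $E=E_r$, and give each integer $x$ the mass $w(x)$. Let $\mathcal B$ be the set of sums $\sum_{j\in A}\oo_j$ over $r$-subsets $A$ of $[k]$. By (R1), each $x\in\mathcal B$ comes from a unique set $A(x)$. Define $\mathcal B'$ and $A'(x)$ from $\oo'$ in the same way, and let $\mathcal B_0=\mathcal B\cap\mathcal B'$.

Take $x\in\mathcal B\setminus\mathcal B_0$. Either $x=\oo'_\bj$ for a tuple with a repeated entry, or $x$ contributes at least $w(x)$ to the left side of \eqref{eq:fit}. So $\mathcal B\setminus\mathcal B_0$ has mass $\bigo(\eps E)$, and the same holds for $\mathcal B'\setminus\mathcal B_0$.

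In $L^2(\mathcal B_0,w)$ let $f_i$ be the indicator of $\{x:i\in A(x)\}$, and let $f'_j$ be the indicator of $\{x:j\in A'(x)\}$. Put $d_i=\|f_i\|^2$ and $d'_j=\|f'_j\|^2$. Lemma~\ref{lem:count}(a) gives
\begin{equation}\label{eq:deg}
   d_i,\ d'_i=\bigo(E/k),\qquad \langle f_i,f_j\rangle,\ \langle f'_i,f'_j\rangle=\bigo(E/k^2)\quad(i\ne j).
\end{equation}
By Lemma~\ref{lem:count}(b) with $s=r-1$, after discarding tuples with repeated entries, $\{x\in\mathcal B:i\in A(x)\}$ has mass at least $cE/k$. Passing to $\mathcal B_0$ lowers the sum of these $k$ masses by $\bigo(\eps E)$. The same argument applies to $\oo'$. So there are sets $K,K'\subset[k]$ of a common size $k_1\ge(1-\bigo(\eps))k$ on which $d_i$ and $d'_j$, respectively, are at least $cE/(2k)$. For $i\in K$ and $j\in K'$ define
\[
   p_{ij}=\langle f_i,f'_j\rangle/d_i,\qquad q_{ij}=\langle f_i,f'_j\rangle/d'_j .
\]
Both numbers lie in $[0,1]$.

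Let $\Gamma$ be the Gram matrix of the $2k_1$ unit vectors $f_i/\sqrt{d_i}$ and $f'_j/\sqrt{\smash[b]{d'_j}}$. The matrix whose columns are all the $f_i$ and $f'_j$ has as its rows incidence vectors orthogonal to $(\oo,-\oo')$. So $\operatorname{rank}\Gamma\le(1+\eps)k$ by (R3). By \eqref{eq:deg},
\[
   \operatorname{tr}\Gamma=2k_1,\qquad \operatorname{tr}\Gamma^2=2k_1+\bigo(1)+2\sum_{i,j}p_{ij}q_{ij}.
\]
The standard inequality $(\operatorname{tr}\Gamma)^2\le\operatorname{rank}\Gamma\cdot\operatorname{tr}\Gamma^2$ now gives
\begin{equation}\label{eq:pq}
   \sum_{i\in K}\sum_{j\in K'}p_{ij}q_{ij}\ge(1-\bigo(\eps))k .
\end{equation}

Fix $i\in K$, and let $\pi(i)$ be an index $j$ maximizing $q_{ij}$. We have $\sum_jp_{ij}\le r$, and $p_{ij}$ is within a constant factor of $q_{ij}$. Hence the set $J=\{j:q_{ij}\ge k^{-1/4}\}$ has $\bigo(k^{1/4})$ elements. Bonferroni's inequality and \eqref{eq:deg} give $\sum_{j\in J}p_{ij}\le1+\bigo(|J|^2/k)$. Treating $J$ and its complement separately, we obtain
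\[
   \sum_jp_{ij}q_{ij}\le q_{i\pi(i)}+\bigo(k^{-1/4}).
\]
Together with \eqref{eq:pq} this yields
\begin{equation}\label{eq:q}
   \sum_{i\in K}\bigl(1-q_{i\pi(i)}\bigr)=\bigo(\eps k).
\end{equation}

The set $K_1=\{i\in K:q_{i\pi(i)}\ge3/4\}$ thus omits only $\bigo(\eps k)$ indices of $[k]$. The map $\pi$ is injective on $K_1$: if $\pi(i)=\pi(i')=j$, then $\langle f_i,f_{i'}\rangle\ge d'_j/2$, and so $i=i'$ by \eqref{eq:deg}. Renumber the terms of $S'$ so that $\pi$ is the identity on $K_1$.

By \eqref{eq:deg}, the $x\in\mathcal B_0$ with $A'(x)\not\subset K_1$ have mass $\bigo(\eps E)$. Those for which some $i\in K_1$ lies in $A'(x)\setminus A(x)$ have mass at most $\sum_{i\in K_1}(1-q_{ii})d'_i$, which is $\bigo(\eps E)$ by \eqref{eq:q}. Every other $x\in\mathcal B_0$ has $A'(x)\subset A(x)$, and hence $A'(x)=A(x)$.

Call a tuple $\bj$ \emph{good} if it enumerates such a set $A(x)$. By Lemma~\ref{lem:count}(c), the good tuples have $\mu$-measure $1-\bigo(\eps)$. They satisfy $\oo_\bj=\oo'_\bj$, and \eqref{eq:fit} gives $\sum_{\bj\text{ good}}w(\oo_\bj)|a_\bj-b_\bj|^2\le\eps E$. Both claims follow.
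\end{proof}

For $g\in\C^k$ put $\|g\|_*^2=k^{-1}\sum_j|g_j|^2$. Products of vectors, and the expression $e(u\oo)$, are understood coordinatewise.

\begin{lem}\label{lem:rigid}
Let $\gamma>0$ be sufficiently small. Let $r$ be large in terms of $\gamma$ and $\rho$, and then let $\eps$ be small. After the renumbering of Lemma~\ref{lem:match}, the following hold.
\begin{enumerate}
\item[(a)] $\|a\bar b-\zeta e(-u_0\oo)\|_*\le\gamma$ for some $|\zeta|=1$ and $|u_0|\le k\tau$.
\item[(b)] There is an integer $\delta_*$ such that $T=\{j:\oo_j-\oo'_j=\delta_*\}$ has at least $(1-C\gamma^2)k$ elements. The constant $C$ is absolute.
\end{enumerate}
\end{lem}

\begin{proof}
We first prove that if $|g_j|=1$ for all $j$ and $|\E_\mu g_\bj|\ge1/2$, then
\begin{equation}\label{eq:inverse}
   \|g-\zeta e(-u\oo)\|_*\le\gamma\quad\text{for some }|\zeta|=1,\ |u|\le k\tau .
\end{equation}
Let $G_g(u)=k^{-1}\sum_jg_je(\oo_ju)$ and $H=\max_{|u|\le k\tau}|G_g(u)|$. Since $s_0$ is even and $w\ge0$, expanding the power shows that $\int\kappa|G_g|^{s_0}\le\int\kappa|G|^{s_0}$. Therefore, by Lemma~\ref{lem:count},
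\[
   \frac{c_0}{2rR}\le k^{-r}\Bigl|\sum_\bj g_\bj w(\oo_\bj)\Bigr|=\Bigl|\int\kappa\,G_g^r\Bigr|\le H^{r-s_0}\frac{C_0}{R}+2\exp(-k^2/4).
\]
So $H\ge(c_0/(4C_0r))^{1/(r-s_0)}$, which exceeds $1-\gamma^2/2$ for large $r$. This proves \eqref{eq:inverse}, because the least squared distance there is $2-2H$.

For small $\eps$, Lemma~\ref{lem:match} allows us to apply \eqref{eq:inverse} to $g=a\bar b$, which proves (a). It also allows us to apply \eqref{eq:inverse} to $g=e(\alpha\delta)$ for every real $\alpha$, where $\delta=\oo-\oo'$. Call the resulting parameters $\zeta_\alpha$ and $u_\alpha$. Constants in the rest of the proof are absolute. Since $e(2\alpha\delta)=e(\alpha\delta)^2$,
\[
   \|\zeta_{2\alpha}e(-u_{2\alpha}\oo)-\zeta_\alpha^2e(-2u_\alpha\oo)\|_*\le3\gamma .
\]
Thus $v=u_{2\alpha}-2u_\alpha$ satisfies $|G(v)|\ge1-\frac92\gamma^2$, and $|D(v)|\ge1-5\gamma^2$ by (R2). Since $|v|\le3k\tau\le1/2$, the formula for $|D|$ forces $|v|\le C\gamma/N$.

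The finite number $U=\sup_\alpha|u_\alpha|$ therefore satisfies $2U\le U+C\gamma/N$. Hence $|u_\alpha|\le C\gamma/N$, and $\|e(\alpha\delta)-\zeta_\alpha\|_*=\bigo(\gamma)$ for all $\alpha$. It follows that
\[
   1-\bigo(\gamma^2)\le\int_0^1\Bigl|\frac1k\sum_je(\alpha\delta_j)\Bigr|^2d\alpha=\frac{|\{(i,j):\delta_i=\delta_j\}|}{k^2}.
\]
The right side is at most the proportion of indices at which $\delta$ takes its most common value. This proves (b).
\end{proof}

\subsection{The estimator}

\begin{lem}\label{lem:est}
Let $\oo$ be regular, $\sigma^2=\bigo(k)$ and $q,s\le r$. Let $\mathcal G$ be a finite family of functions
\[
   g(t)=e(zt)\sum_{n\in M_s}\beta_n\,e((n\cdot\oo')t),
\]
each with $z\in\Z$, $\oo'$ regular and $\|g\|_2^2=\bigo(E_s)$. Fix $\eta>0$. Then $\bigo((1+k^q/E_s)\log(k|\mathcal G|))$ samples at independent uniform times estimate all the products $\langle F_S^{(q)},g\rangle$ to within $\eta E_s$, with probability at least $1-1/k$.
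\end{lem}

\begin{proof}
For uniform $t$, the variable $Y(t)^q\overline{g(t)}$ has mean $\langle F_S^{(q)},g\rangle$. By (R1), $\int|S|^{4q}\le(2q)!\,k^{2q}$, and so $\E|Y|^{4q}=\bigo(k^{2q})$. Each element of $M_{2s}$ is a sum of two elements of $M_s$ in at most $4^s$ ways. Hence (R1) for $\oo'$ and the Cauchy--Schwarz inequality give $\|g\|_4^4\le4^s\|g\|_2^4$. The second moment of our variable is thus at most $(\E|Y|^{4q})^{1/2}\|g\|_4^2=\bigo(k^qE_s)$. Apply median of means and a union bound.
\end{proof}

\begin{theo}\label{thm:upper}
Fix $\rho\ge1$ and $\lambda>0$. There is a constant $C(\rho)$ with the following property. Let the frequencies be uniformly random, let $|a_j|=1$ and $\sigma^2\le\lambda k$, and let the jitter be Gaussian with $1\le R\le k^\rho$. If $N\ge k^{C(\rho)}$, then $\bigo(kR\log N)$ samples at independent uniform times determine $\OO$ with high probability.
\end{theo}

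\begin{proof}
We choose $\gamma$ below, and then $r$ and $\eps$ by Lemma~\ref{lem:rigid}. Take $C(\rho)$ so large that $\oo$ is regular and satisfies (R3) with high probability. The two stages use separate samples.

\emph{Stage 1.} Let $\mathcal C$ be the set of signals $S'$ whose frequency vector is regular and whose coefficients are $m_0$-th roots of unity. Here $m_0$ is a large constant, so $\log|\mathcal C|=\bigo(k\log N)$. Each $S'\in\mathcal C$ has $\|F_{S'}^{(r)}\|_2^2\le r!\,C_0E_r$. Rounding the coefficients of $S$ gives a signal $S''\in\mathcal C$ with
\[
   \|F_S^{(r)}-F_{S''}^{(r)}\|_2^2\le r!\,(\pi r/m_0)^2C_0E_r\le\eps E_r/2 .
\]
By Lemma~\ref{lem:est} with $q=s=r$, we can estimate all the products $\langle F_S^{(r)},F_{S'}^{(r)}\rangle$ to within $\eps E_r/8$ from $\bigo(Rk\log N)$ samples. Select $S'\in\mathcal C$ minimizing the estimate of $\|F_{S'}^{(r)}\|_2^2-2\re\langle F_S^{(r)},F_{S'}^{(r)}\rangle$. It satisfies \eqref{eq:fit}. Let $\zeta$, $u_0$, $\delta_*$ and $T$ be given by Lemma~\ref{lem:rigid}.

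\emph{Stage 2.} Let $s\in\{s_0+2,s_0+3\}$. For integers $|z|\le(s+1)N$ and multiples $u$ of $\gamma/N$ with $|u|\le k\tau$, define
\[
   b^u=b\,e(-u\oo'),\qquad g_{z,u}(t)=\sum_{\bj\in[k]^s}b^u_\bj\,\phi(z+\oo'_\bj)\,e((z+\oo'_\bj)t).
\]
These functions do not depend on the numbering of the terms of $S'$, and $\|g_{z,u}\|_2^2\le s!\,C_0E_s$. Let $\psi(x)$ be the coefficient of $S^{s+1}$ at $x$. By (R1), $|\psi|\le(s+1)!$. We have
\begin{equation}\label{eq:filter}
   \Lambda(z,u):=\langle F_S^{(s+1)},g_{z,u}\rangle=\sum_{\bj\in[k]^s}\overline{b^u_\bj}\;w(z+\oo'_\bj)\,\psi(z+\oo'_\bj).
\end{equation}
In the following bounds on $\Lambda$ the implied constants depend only on $\rho$, and not on $\gamma$, $r$ or $\eps$. By Lemma~\ref{lem:count}(a), tuples with an entry outside $T$ contribute $\bigo(\gamma^2E_s)$ to \eqref{eq:filter}. For $\bj\in T^s$ we have $z+\oo'_\bj=y+\oo_\bj$, where $y=z-s\delta_*$.

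Suppose that $y\notin\OO$. If $\psi(y+\oo_\bj)\ne0$, then $y=n\cdot\oo$, where $n$ is an element of $M_{s+1}$ minus the vector of multiplicities of $\bj$. By (R1), $n$ is the same for all such $\bj$. Its entries sum to one and it is not in $M_1$, so $n_i<0$ for some $i$. Every such $\bj$ contains this index $i$, so these tuples contribute $\bigo(E_s/k)$. Hence
\[
   |\Lambda(z,u)|=\bigo\bigl((\gamma^2+1/k)E_s\bigr)\qquad\text{for all }u .
\]

Suppose instead that $y=\oo_i$, and take $u$ within $\gamma/N$ of $u_0$. Lemma~\ref{lem:rigid} gives $\|a\overline{b^u}-\zeta'\|_*=\bigo(\gamma)$, where $\zeta'=\zeta e(-u\delta_*)$. If the entries of $\bj$ are distinct and different from $i$, then $\psi(\oo_i+\oo_\bj)=(s+1)!\,a_ia_\bj$. Using Lemma~\ref{lem:count}(a) for the remaining tuples, we get
\[
   \Lambda(z,u)=(s+1)!\,a_i\sum_{\bj\in[k]^s}a_\bj\overline{b^u_\bj}\,w(\oo_i+\oo_\bj)+\bigo\bigl((\gamma^2+1/k)E_s\bigr).
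\]
Replacing $a_\bj\overline{b^u_\bj}$ by $\zeta'^s$ changes the sum by at most
\[
   s\sum_{j=1}^k|a_j\overline{b^u_j}-\zeta'|\cdot C_0E_{s-1}=\bigo(\gamma E_s).
\]
By Lemma~\ref{lem:count}(b), $|\Lambda(z,u)|\ge(c_s-\bigo(\gamma+1/k))E_s$.

Choose $\gamma$ so that, for both values of $s$, the bound for $y\notin\OO$ is at most $c_sE_s/4$ and the bound for $y\in\OO$ is at least $3c_sE_s/4$. By Lemma~\ref{lem:est} with $q=s+1$, we can estimate all the $\Lambda(z,u)$ to within $c_sE_s/8$ from $\bigo(kR\log N)$ samples. Let $Z_s$ be the set of $z$ for which some estimate has modulus above $c_sE_s/2$. Since $|\delta_*|\le N$, we have $Z_s=\OO+s\delta_*$. Finally $\delta_*=\min Z_{s_0+3}-\min Z_{s_0+2}$, and this determines $\OO$.
\end{proof}

\subsection{A matching lower bound}

\begin{theo}\label{thm:lower}
Fix $\rho\ge1$ and $\lambda>0$. Let the frequencies be uniformly random, and let the $a_j$ be uniform on the unit circle, all independent. Assume that $\sigma^2\ge\lambda k$, that $N\ge k^{\rho+2}$, and that the jitter is Gaussian with $1\le R\le k^\rho$. Then every non-adaptive algorithm that finds $\OO$ with probability at least $1/2$ uses at least $c\,kR\log N$ samples.
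\end{theo}

\begin{proof}
An algorithm can add noise to its samples, so we may take $\sigma^2=\lambda k$. We show that one sample, at any fixed time $t$, has mutual information $\bigo(1/R)$ with the signal.

Write $a_j=e(\theta_j)$ and $H(\theta)=\sum_je(\theta_j)$. For $y\in\C$ let
\[
   p_y(\theta)=\frac1{\pi\sigma^2}\exp\Bigl(-\frac{|y-H(\theta)|^2}{\sigma^2}\Bigr),\qquad q(y)=\E_\theta\,p_y(\theta).
\]
Expand $p_y$ in a Fourier series on $(\R/\Z)^k$. Given the signal, the density of $Y(t)$ at $y$ is
\[
   P(y)=\E_\xi\,p_y(\theta+(t+\xi)\oo)=\sum_{n\in\Z^k}\wh{p_y}(n)\,e(n\cdot(\theta+t\oo))\,\phi(n\cdot\oo).
\]
Its mean over the signal is $q(y)$. For $n\ne0$, \eqref{eq:up} gives $\E\,w(n\cdot\oo)\le N^{-1}\sum_{x\in\Z}w(x)\le2/R$. Parseval's identity in $\theta$ therefore yields
\begin{equation}\label{eq:var}
   \Var P(y)\le\frac2R\,\E_\theta\,p_y(\theta)^2 .
\end{equation}

We need two estimates for $H$. For $v>0$ and $\beta\in\C$ we have $-|y-H|^2/v\le v|\beta|^2-2\re\bar\beta(y-H)$, and $\E\exp(2\re\bar\beta H)\le\exp(k|\beta|^2)$. Taking $\beta=y/(k+v)$ gives
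\begin{equation}\label{eq:gaussup}
   \E\exp(-|y-H|^2/v)\le\exp\bigl(-|y|^2/(k+v)\bigr).
\end{equation}

Next let $|y|\le k^{3/5}$ and $\beta=y/(k+\sigma^2)$. Consider the product measure under which each $\theta_j$ has density $1+2\re\bar\beta e(\theta_j)$. Under it $H$ has mean $k\beta$ and variance at most $k$. Its relative entropy with respect to the uniform measure is $k|\beta|^2+\bigo(k|\beta|^3)$, and $k|\beta|^3\le1$. Jensen's inequality under this measure gives
\begin{equation}\label{eq:gausslow}
   \ln\bigl(\pi\sigma^2q(y)\bigr)\ge-\frac{|y-k\beta|^2+k}{\sigma^2}-k|\beta|^2-\bigo(1)=-\frac{|y|^2}{k+\sigma^2}-\bigo(1).
\end{equation}

The mutual information is $\int_\C\E[P\ln(P/q)]\,dy$. Since $\ln x\le x-1$, the integrand is at most $\Var P(y)/q(y)$. For $|y|\le k^{3/5}$ we use \eqref{eq:var}, then \eqref{eq:gaussup} with $v=\sigma^2/2$, and then \eqref{eq:gausslow}. They bound the integrand by $C(Rk)^{-1}\exp(-c|y|^2/k)$, so this region contributes $\bigo(1/R)$.

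Since $P\le1/(\pi\sigma^2)$ and $\ln x\le\sqrt x$, the integrand is also at most $(q(y)/(\pi\sigma^2))^{1/2}$. By \eqref{eq:gaussup}, the region $|y|>k^{3/5}$ thus contributes $\bigo(\exp(-ck^{1/5}))$, which is $\bigo(1/R)$.

Condition on the random choices of the algorithm. Its $m$ samples are independent given the signal, so their mutual information with $\OO$ is at most $Cm/R$. No value of $\OO$ has probability above $(k/N)^k$. By Fano's inequality the probability of success is at most
\[
   \frac{Cm/R+\ln2}{k\ln(N/k)} .
\]
Since $N\ge k^2$, the theorem follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}

For random frequencies in a sufficiently wide band, a sparse Fourier algorithm does not need a clock that is accurate to the Nyquist interval. Jitter of $k^\rho$ such intervals can be overcome in time polynomial in $k$ and $\log N$, for every fixed $\rho$. In the Gaussian model of Section~\ref{sec:opt}, at a fixed signal-to-noise ratio, the optimal number of non-adaptive samples grows linearly with the jitter.

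The main open question is whether $\bigo(kR\log N)$ samples suffice for a polynomial-time algorithm. We have also not determined the sharp dependence on the signal-to-noise ratio or the value of adaptive sampling, and we have not treated correlated jitter or non-integer frequencies. Our results are asymptotic, with constants that grow quickly with $h$ and $\rho$, and we have not evaluated the algorithms empirically.

\end{document}
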